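# Identified but Not Implementable: The Factorial Price of Running a Regime on a SWIG

Claude

*Autonomous unpublished manuscript*

**Abstract**

A treatment regime may have an identified effect although no experiment can carry it out. We ask on what fraction of the units it can be carried out. The *price* of a regime is the least $C$ such that a sequential experiment, which may discard units after seeing their data, delivers the regime to a completely random fraction $1/C$ of them. We prove that the price of an identified regime is at most the number of orderings of the treatments allowed by the labels of the Single-World Intervention Graph (SWIG). This bound does not involve the state spaces. It equals 1 for a complete graph and is at most $K!$ for $K$ treatments.

We then show, by an explicit construction, that the count of orderings is nearly the right answer. With $K$ unrelated treatments there are identified regimes of price at least $(K-1)!-\varepsilon$. For large $K$ such regimes must be randomized, because every deterministic identified regime has price at most $(O(\log K))^K$.

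## 1 Introduction

A main argument for the FFRCISTG counterfactual model is that what it identifies can be checked by experiment. Richardson and Robins (2013, §6.1.4) meet a regime that seems to break this link: exercise ten minutes less than you otherwise would have. They resolve that example by dividing time more finely. Their footnote 66 also notes that, on an incomplete graph, an identified regime may look forward in time. How far can identification outrun implementation in general?

One weak link always survives. An experimenter can randomize uniformly over all treatment vectors and keep the units that happen to follow the regime. But the fraction kept tends to zero as the treatment levels become finer. We ask whether a better design keeps a fraction that depends only on the graph, and what that fraction is.

### A count of orderings

Let $\prec$ be a partial order on the treatments such that every SWIG label containing a treatment also contains its predecessors. We show:

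- Every identified regime has price at most the number of linear extensions of $\prec$, and the experiment can respect $\prec$ (Theorem 11).
- The bound is tight to within a factor $K$ for $K$ unrelated treatments. It is tight to within a factor $w^3$ for $w\ge3$ parallel courses of treatment of any common length (Theorem 13).
- Deterministic regimes are far cheaper in the worst case (Theorem 17).

The first statement rescues the link between identification and experiment in quantitative form. The second shows that the cost can grow faster than exponentially in the number of treatments.

### Relation to earlier work

Regimes that use the natural value of treatment were studied by Robins et al. (2004), Richardson and Robins (2013) and Young et al. (2014). Díaz et al. (2026) allow dependence on the whole sequence of natural values, and Laurendeau et al. (2026) describe experiments for related regimes. In these works a regime assigns treatments in some order by definition. Raghavan and Bareinboim (2025) decide whether a counterfactual distribution can be sampled experimentally; our question concerns the rate.

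For unrelated treatment–response pairs, our objects are known under other names. Identified regimes are the logically consistent classical processes of Baumeler et al. (2014) and Baumeler and Wolf (2016). Sequential regimes correspond to the "wirings" of no-signalling boxes (Eftaxias et al., 2022; Leitherer et al., 2026). The two classes agree for two pairs (Barrett, 2007; Oreshkov et al., 2012) and differ for three (Short and Barrett, 2010; Baumeler et al., 2014). Solvable systems with no causal order go back to Witsenhausen (1971). The price, less one, is a generalized robustness in the sense of Araújo et al. (2015).

The closest quantitative result concerns a dual problem. Holden and Kalai (2020) convert a $K$-player sub-non-signalling strategy of nearly perfect value into a non-signalling one. They lose a factor $2^{O(K^2)}$, or $K^{3K}$ under a further hypothesis. We take from that work the idea of a damped inclusion–exclusion over nested marginals. Our weights give $K!$ and adapt to the graph. The main new ingredient is the lower bound: we know of no earlier construction whose price grows faster than exponentially.

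## 2 Motivating Examples

### A rule that cannot be started

Consider three sites with binary treatments and responses $A_i\to L_i$, where indices are read modulo 3. Take the rule:

> *Treat site $i$ if, left untreated, site $i+1$ would respond 0 and site $i+2$ would respond 1.*

This is the process found by Araújo and Feix and studied by Baumeler and Wolf (2016). It treats at most one site, so the untreated responses that justify its decision are always observed. Put

$$g_i(x)=(1-x_{i+1})\,x_{i+2}.$$

The rule assigns $a$ exactly when $a=g(L(a))$. This is a single-world event, so the effect of the rule is identified. Yet no experimenter can begin, because each of the three decisions depends on responses not yet seen.

### Running the rule on two thirds of the units

Choose a site $i$ at random, leave it untreated and observe $x_i$. If $x_i=0$, leave site $i+1$ untreated and set $a_{i+2}=x_{i+1}$. If $x_i=1$, leave site $i+2$ untreated and set $a_{i+1}=1-x_{i+2}$.

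The result agrees with the rule unless the rule treats site $i$, and the data show whether it agrees. Discard the disagreements, together with a random third of the agreeing units in which no site was treated. Every unit is then kept with probability $2/3$, whatever its potential outcomes. There is no selection bias.

No design keeps more. Suppose the responses ignore treatment and are uniform on the six non-constant vectors. Then the first assignment is correct with probability at most $2/3$. Thus the price of the rule is $3/2$.

### Overview

Section 3 characterizes identified regimes and defines the price. Section 4 gives the upper bound and Section 5 the lower bound. Section 6 treats deterministic regimes. Three supporting proofs are in the Appendix.

## 3 Identified regimes and sequential regimes

### 3.1 Units and labels

Let $\mathcal G$ be a directed acyclic graph whose variables have finite state spaces, each with at least two values. Let $\mathbf O$ be the observed variables and $\mathbf A\subseteq\mathbf O$ the $K$ treatments. Their state spaces are $\mathfrak O$ and $\mathfrak A$.

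A *unit* $\omega=(f_V)_V$ gives each variable $V$ as a function $f_V$ of its parents. We call the values $f_V(p)$ its *entries*. Recursive substitution defines $V(a)$ for $a\in\mathfrak A$; for a treatment, this is its natural value. Write $O_\omega(a)$ for the vector of observed potential outcomes.

The NPSEM-IE model consists of the laws under which the functions $f_V$ are independent. The larger FFRCISTG model requires only that, for each joint state $v$, the entries $f_V(v_{\mathrm{pa}(V)})$ be independent. Both contain the *uniform law*, under which all entries are independent and uniform.

The *label* $\mathbf A_V$ is the set of treatments with a directed path of positive length to $V$ that has no treatment as an intermediate vertex. This is the label of $V$ in the SWIG, and $V(a)$ depends on $a$ only through $a_{\mathbf A_V}$. For $S\subseteq\mathbf A$ put

$$\mathbf O_S=\{V\in\mathbf O:\mathbf A_V\subseteq S\},$$

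with state space $\mathfrak O_S$. We write $S+u$ and $S-u$ for adding and removing one element.

### 3.2 Identified regimes

**Definition 1.** A *regime* gives each unit a distribution $\tau(\cdot\mid\omega)$ for its assigned treatment $A^+\in\mathfrak A$. It may depend in any way on the potential outcomes of observed variables under interventions on observed variables.

**Definition 2.** A regime is *identified* in a model if the laws of $O(a)$, $a\in\mathfrak A$, when strictly positive, determine the joint law of $(A^+,O(A^+))$.

Without hidden variables this is identification from the observed distribution, by the extended g-formula. With hidden variables it is implied by identification from the observed distribution, so our upper bounds cover that case too.

**Theorem 3.** *In either model, $\tau$ is identified if and only if there is a function $q\ge0$ on $\mathfrak A\times\mathfrak O$ such that*

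$$\tau(a\mid\omega)=q(a\mid O_\omega(a))\quad\text{for all }a,\omega. \tag{1}$$

*In that case $P(A^+=a,\ O(A^+)=o)=q(a\mid o)\,P(O(a)=o)$.*

The proof is in Appendix A.1. From now on an identified regime is simply a function $q\ge 0$ with

$$\sum_a q(a\mid O_\omega(a))=1\quad\text{for every unit }\omega. \tag{2}$$

Units with constant functions show that each $q(\cdot\mid o)$ is a probability distribution. We write $q_T(a_T\mid o)$ for its margin on $T\subseteq\mathbf A$.

One might require only that the law of a final response be identified. In the FFRCISTG model, for an unrestricted response, this gives no further regimes (see Appendix A.2).

**Proposition 4.** *Suppose all variables are observed, $Y\notin\mathbf A$ is a child of every other vertex, and $\tau$ does not depend on $f_Y$. If the law of $Y(A^+)$ is identified in the FFRCISTG model, then (1) holds.*

### 3.3 Sequential regimes

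**Definition 5.** A *protocol* assigns the treatments one at a time, irrevocably. Having assigned those in $S$, it sees the variables in $\mathbf O_S$. It then chooses the next treatment and its value as a function of what it has seen. A *sequential regime* runs a protocol drawn at random, independently of the unit.

Let $g(o)$ be the output of a protocol that is shown the coordinates of a fixed vector $o$. As long as its assignments agree with $a$, a run on the unit $\omega$ sees coordinates of $O_\omega(a)$. Hence the run ends in $a$ exactly when $g(O_\omega(a))=a$. Every sequential regime is therefore identified, being a mixture of functions $I\{g(o)=a\}$.

### 3.4 The price of a regime

**Definition 6.** The *price* of an identified regime $q$ is the least $C$ such that $q\le Cs$ pointwise for some sequential regime $s$.

Uniform randomization shows that the price is at most $|\mathfrak A|$. It equals 1 exactly when $q$ is sequential. Write $\langle q,r\rangle=\sum_{a,o}q(a\mid o)\,r(a,o)$.

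**Proposition 7.** *Let $\mathcal S$ be the set of mixtures of some non-empty class of protocols. For an identified regime $q$ and $C\ge1$, the following are equivalent.*

(i) *$q\le Cs$ for some $s\in\mathcal S$.*

(ii) *Some $s\in\mathcal S$, followed by retention with a probability depending on the recorded data $(a,o)$, retains every unit with probability $1/C$. Given retention, each unit's treatment has the distribution prescribed by $q$.*

(iii) *For every law and every utility $r(a,o)\ge0$, the expected utility of $q$ is at most $C$ times the largest expected utility in $\mathcal S$.*

(iv) *$\langle q,r\rangle\le C\max_{s\in\mathcal S}\langle s,r\rangle$ for every $r\ge0$.*

*Proof:* Given (i), retain with probability $q/(Cs)$. The unit $\omega$ then receives $a$ and is retained with probability $q(a\mid O_\omega(a))/C$, so (2) gives (ii). Applying (ii) to constant units gives (i).

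Theorem 3 shows that (i) implies (iii), and (iv) is (iii) for the uniform law.

Finally, the set $\{x:x\le Cs\text{ for some }s\in\mathcal S\}$ is closed and convex. If it omits $q$, some linear functional $r$ strictly separates $q$ from it. The set is closed under decreasing any coordinate, so $r\ge0$, and (iv) fails. □

## 4 The price is at most the number of orderings

### 4.1 Admissible orders

Let $\prec$ be a partial order on $\mathbf A$. A set is *initial* if it contains the predecessors of each of its members. For $X\subseteq\mathbf A$, let $\min X$ and $\max X$ be its sets of minimal and maximal elements. Let $e(X)$ be the number of linear extensions of $\prec$ on $X$, with $e(\emptyset)=1$. For $X\neq\emptyset$,

$$e(X)=\sum_{u\in\min X}e(X-u)=\sum_{u\in\max X}e(X-u). \tag{3}$$

**Definition 8.** The order is *admissible* if the label of every observed variable is initial. A protocol *respects* the order if its set of assigned treatments is always initial.

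The empty order is always admissible, and has $e(\mathbf A)=K!$. On a complete graph the time order is admissible, and has $e(\mathbf A)=1$.

Admissibility cannot be dropped if the experiment is to respect $\prec$. With two unrelated pairs, consider the regime that fixes $A_2$ and copies $L_2$ into $A_1$. If $A_1$ must be assigned first, it can only be guessed.

### 4.2 An inclusion–exclusion identity

A *table* is a map $F:\mathfrak A\to\mathfrak O$ whose $V$th coordinate depends only on $a_{\mathbf A_V}$. Each $O_\omega$ is a table, but a table need not come from a unit. Nevertheless we have the following, proved in Appendix A.3.

**Lemma 9.** *If $q$ is identified, then $\sum_a q(a\mid F(a))=1$ for every table $F$.*

Fix a reference vector $o^*\in\mathfrak O$. Let $o^S$ agree with $o$ on $\mathbf O_S$ and with $o^*$ elsewhere.

**Lemma 10.** *Let $q$ be identified and $\prec$ admissible. For every non-empty initial set $T$ and all $a_T$, $o$,*

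$$\sum_{W\subseteq\max T}(-1)^{|W|}\,q_T(a_T\mid o^{T\setminus W})=0. \tag{4}$$

*Proof:* For $W\subseteq\max T$ define a table $F^W$. Its $V$th coordinate at $b\in\mathfrak A$ is $o_V$ if $\mathbf A_V\subseteq T\setminus W$ and $b$ agrees with $a_T$ on $\mathbf A_V$. Otherwise it is $o^*_V$. By Lemma 9,

$$\sum_b\ \sum_{W\subseteq\max T}(-1)^{|W|}q(b\mid F^W(b))=0.$$

The terms with $b_T=a_T$ give the left side of (4).

For any other $b$, choose $u\in T$ with $b_u\ne a_u$, and $u'\in\max T$ with $u\preceq u'$. Every label containing $u'$ contains $u$, so $F^W(b)$ does not depend on whether $u'\in W$. The terms for this $b$ therefore cancel in pairs. □

### 4.3 The upper bound

**Theorem 11.** *Let $\prec$ be admissible. For every identified regime $q$ there is a mixture $s$ of protocols respecting $\prec$ such that*

$$q\le e(\mathbf A)\,s.$$

*In particular, on every graph and for all finite state spaces, the price is at most $K!$.*

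*Proof:* We verify Proposition 7(iv). Fix $r\ge0$ and put $U_{\mathbf A}=r$. For an initial set $T\ne\mathbf A$ and $o\in\mathfrak O_T$, define by backward induction

$$U_T(a_T,o)=\max_{u\in\min(\mathbf A\setminus T),\ a_u}\ \sum_{o'}U_{T+u}\big((a_T,a_u),(o,o')\big), \tag{5}$$

where $o'$ ranges over the states of $\mathbf O_{T+u}\setminus\mathbf O_T$. The protocol $s$ that always makes a maximizing choice respects $\prec$ and has

$$\langle s,r\rangle=v:=\sum_{o\in\mathfrak O_\emptyset}U_\emptyset(o).$$

We must show that $\langle q,r\rangle\le e(\mathbf A)\,v$.

For initial sets $S\subseteq T$ put

$$\Lambda(S,T)=\sum_{a_T}\ \sum_{o\in\mathfrak O_T}U_T(a_T,o)\,q_T(a_T\mid o^S)\ \ge0 .$$

Then $\Lambda(\emptyset,\emptyset)=v$ and $\Lambda(\mathbf A,\mathbf A)=\langle q,r\rangle$. For $u\in\min(\mathbf A\setminus T)$ we have

$$\Lambda(S,T+u)\le\Lambda(S,T). \tag{6}$$

To see this, sum first over $o'$, on which $o^S$ does not depend. Then apply (5), and sum $q_{T+u}$ over $a_u$.

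By Lemma 10, $\sum_{W\subseteq\max T}(-1)^{|W|}\Lambda(T\setminus W,T)$ vanishes unless $T=\emptyset$. Multiply by $e(\mathbf A\setminus T)$ and sum over initial $T$. Grouping the terms by $S=T\setminus W$ gives

$$e(\mathbf A)\,v=\sum_{S\text{ initial}}\ \sum_{j\ge0}(-1)^j\,b_j(S), \tag{7}$$

where

$$b_j(S)=\sum_{\substack{W\subseteq\min(\mathbf A\setminus S)\\|W|=j}}e\big(\mathbf A\setminus(S\cup W)\big)\,\Lambda(S,S\cup W).$$

Each set of size $j+1$ can be written as $W+u$ in $j+1$ ways. Each $u\in\min(\mathbf A\setminus S)\setminus W$ is minimal in $\mathbf A\setminus(S\cup W)$. Hence (6) and (3) give

$$(j+1)\,b_{j+1}(S)\le b_j(S).$$

Every inner sum in (7) is thus alternating with non-increasing terms, and so is non-negative. The inner sum for $S=\mathbf A$ equals $\langle q,r\rangle$. □

### 4.4 Complete graphs

**Corollary 12.** *On a complete graph, a regime is identified if and only if it can be carried out in time order.*

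*Proof:* Sequential regimes are identified. Conversely, Theorem 11 gives $q\le s$ with $s$ respecting the time order. Both $q(\cdot\mid o)$ and $s(\cdot\mid o)$ are probability distributions, so they are equal. □

For example, let $B_t$ indicate exercise in minute $t$, with no restriction on the pattern of exercise. Take the complete graph on $B_1,\dots,B_K,Y$, with $K>10$. The regime that assigns at time $t$ the factual value of $B_{t+10}$ (zero if $t+10>K$) cannot be run in time order. By Proposition 4, even its effect on $Y$ alone is not identified in the FFRCISTG model.

## 5 Regimes that pay for almost every ordering

Given a partial order $\prec$ on $K\ge2$ treatments, let $\mathcal G_\prec$ be the following graph. The treatments have no parents. Each treatment $u$ has a response $L_u$, whose parents are the treatments $u'\preceq u$. All variables are observed, and $\prec$ is admissible.

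**Theorem 13.** *Let $S_0$ be a non-empty initial set such that, for any two incomparable treatments outside $S_0$, some member of $S_0$ precedes neither. For every $\varepsilon>0$ there are finite state spaces for $\mathcal G_\prec$, a non-empty event $F\subseteq\mathfrak A\times\mathfrak O$ and an identified regime $q$ such that, under the uniform law,*

$$P_q(F)\ \ge\ \big(e(\mathbf A\setminus S_0)-\varepsilon\big)\max_{s\text{ sequential}}P_s(F).$$

*In particular, the price of $q$ is at least $e(\mathbf A\setminus S_0)-\varepsilon$.*

The maximum includes protocols that do not respect $\prec$.

### 5.1 Examples

For unrelated treatments, take $S_0$ to be any one treatment. For $w\ge3$ parallel chains of $m$ treatments each, take the first treatments of three chains. Table 1 gives the resulting bounds.

| Order | Lower bound | Upper bound |
|---|---|---|
| One chain | $1$ | $1$ |
| $K$ unrelated treatments | $(K-1)!$ | $K!$ |
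| $w\ge3$ chains of length $m$ | $m^3\,(wm-3)!/(m!)^w$ | $(wm)!/(m!)^w$ |

Table 1: The supremum of the price on $\mathcal G_\prec$, over state spaces and identified regimes.

In the last row the bounds differ by a factor less than $w^3$. More generally, they differ by a factor $K$ for every order in which some treatment is incomparable to all the others.

### 5.2 The event

Fix an integer $n\ge2$; coordinates are added modulo $n$. Let $\mathcal D$ be the family of non-empty initial sets. For $S,T\in\mathcal D$, write $S\lessdot T$ if $T$ is obtained from $S$ by adding one treatment.

The response $L_u$ has a coordinate $x_{u,S}\in\mathbb Z_n$ for each $S\in\mathcal D$ containing $u$. The treatment $u$ has a coordinate $a_{u,S,T}\in\mathbb Z_n$ for each pair $S\lessdot T$ with $u\in T$. Put

$$x_S=\sum_{u\in S}x_{u,S},\qquad h_{S,T}=\sum_{u\in T}a_{u,S,T}.$$

For $T\in\mathcal D$, let $E_T$ be the event that $x_S-h_{S,T}$ has the same value for all $S\lessdot T$. Define

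$$F_T=\bigcap_{T'\in\mathcal D,\ T'\subseteq T}E_{T'},\qquad F=F_{\mathbf A}.$$

For a fixed unit, $x_S$ is a function of $a_S$, because $S$ is initial. Hence whether $F_T$ occurs is a function of $a_T$.

**Lemma 14.** *Under the uniform law, $P_s(F)\le n^{K-|\mathcal D|}$ for every sequential regime $s$.*

*Proof:* Fix a protocol and reveal the responses one at a time as they become visible, breaking ties in accordance with $\prec$. The indices of the revealed responses always form an initial set.

Suppose $L_u$ is revealed and this set grows from $T-u$ to $T$. Then $u\in\max T$, and $a_T$ has already been assigned. Given the past, $L_u$ is uniform. So the sums $x_S$ with $S\in\mathcal D$ and $u\in S\subseteq T$ are independent and uniform.

For each such $S\ne T$, choose $u'\in\min(T\setminus S)$. Then $S\lessdot S+u'$ and $S+u'-u\lessdot S+u'$. Since $x_{S+u'-u}$ is already known, $E_{S+u'}$ allows at most one value of $x_S$.

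Let $d(T)$ count the members of $\mathcal D$ contained in $T$. We have shown that $F_T$ has conditional probability at most $n^{-(d(T)-d(T-u)-1)}$. Also $F_T\subseteq F_{T-u}$, where $F_\emptyset$ is the sure event. Thus $I(F_T)\,n^{d(T)-|T|}$ is a supermartingale starting at 1, which proves the claim. □

### 5.3 Distributions that agree locally

For $t=1,\dots,K$, define a distribution $\pi_t$ on $\mathfrak A$ in three steps.

1. Draw independent uniform $y_S\in\mathbb Z_n$ for $S\in\mathcal D$.
2. Set $h_{S,T}=y_S$ when $|T|\le t$. Draw the remaining $h_{S,T}$ independently and uniformly.
3. Independently for each pair $S\lessdot T$, draw $(a_{u,S,T})_{u\in T}$ uniformly subject to having sum $h_{S,T}$.

Now let $S\supseteq S_0$ be initial, and let $i,j$ be distinct members of $\min(\mathbf A\setminus S)$. They are incomparable, so some member of $S_0$ precedes neither. Choose $k\in\max S$ equal to or following that member. Then $k$ also precedes neither, so

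$$S+i-k\lessdot S+i,\qquad S+j-k\lessdot S+j.$$

Let $G_{S,i,j}$ be the event that

$$x_{S+l-k}-h_{S+l-k,\,S+l}+h_{S,\,S+l} \tag{8}$$

has the same value for $l=i$ and $l=j$. On $E_{S+l}$, the expression (8) equals $x_S$. Therefore

$$F_{S+i}\cap F_{S+j}\subseteq G_{S,i,j}. \tag{9}$$

**Lemma 15.** *Fix any unit $\omega$, and evaluate events at $(a,O_\omega(a))$.*

(i) *The probability of $F_T$ under $\pi_t$ is the same for all $t\ge|T|-1$. Call it $\varphi(T)$.*

(ii) *The probability of $G_{S,i,j}$ under $\pi_{|S|}$ is $1/n$.*

*Proof:* For (i), it suffices to show that the law of $a_T$ is the same for all these $t$. If $T'\not\subseteq T$, the coordinates $a_{u,S,T'}$ with $u\in T$ are uniform and independent of all the sums $h$. So only the joint law of the $h_{S,T'}$ with $T'\subseteq T$ matters.

For $T'\subsetneq T$ these sums equal $y_S$, where $|S|\le|T|-2$. For $T'=T$ they are either fresh uniform variables or distinct variables $y_S$ with $|S|=|T|-1$. In both cases they are independent and uniform, and independent of the former sums.

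For (ii), the two sums $x$ appearing in $G_{S,i,j}$ do not depend on the treatment $k$. Under $\pi_{|S|}$, the coordinate $a_{k,S,S+i}$ is uniform and independent of all other coordinates of $a$. It occurs exactly once in the defining equation, with coefficient one. □

### 5.4 The regime

*Proof of Theorem 13:* For initial $S\supseteq S_0$ put $m(S)=e(S\setminus S_0)$ and

$$B_S=I(F_S)-\sum_i I(F_{S+i})+\sum_{\{i,j\}}I(G_{S,i,j}).$$

The sums run over the members, and the two-element subsets, of $\min(\mathbf A\setminus S)$. In particular $B_{\mathbf A}=I(F)$.

We claim that $B_S\ge0$. This is clear if none of the events $F_{S+i}$ occurs. If $N\ge1$ of them occur, then $F_S$ occurs, and (9) gives

$$B_S\ge1-N+\binom N2=\frac{(N-1)(N-2)}2\ge0 .$$

Hence the following function is non-negative:

$$z(a,o)=\pi_{|S_0|}(a)\big(1-I(F_{S_0})\big)+\sum_{S\supseteq S_0\text{ initial}}m(S)\,\pi_{|S|}(a)\,B_S .$$

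By Lemma 15, for every unit,

$$\sum_a z(a,O_\omega(a))=1-\varphi(S_0)+\sum_Sm(S)\Big(\varphi(S)-\sum_i\varphi(S+i)\Big)+\frac cn,$$

where

$$c=\sum_Sm(S)\binom{|\min(\mathbf A\setminus S)|}{2}$$

depends on neither the unit nor $n$. For initial $T\supsetneq S_0$, the coefficient of $\varphi(T)$ is

$$m(T)-\sum_{i\in\max(T\setminus S_0)}m(T-i),$$

which is zero by (3). The coefficient of $\varphi(S_0)$ is also zero. The total is therefore $1+c/n$ for every unit.

It follows that $q=z/(1+c/n)$ satisfies (2), and so is an identified regime. Keeping only the term $S=\mathbf A$,

$$q(a\mid o)\ \ge\ \frac{e(\mathbf A\setminus S_0)}{1+c/n}\ \pi_K(a)\,I(F).$$

When $a$ is drawn from $\pi_K$, the event $F$ occurs whenever $x_S-y_S$ depends only on $|S|$. For uniform $o$ the sums $x_S$ are independent and uniform, so this has probability $n^{K-|\mathcal D|}$. By Theorem 3,

$$P_q(F)\ \ge\ \frac{e(\mathbf A\setminus S_0)}{1+c/n}\ n^{K-|\mathcal D|}.$$

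Compare this with Lemma 14 and take $n$ large. The statement about the price follows from Proposition 7. □

## 6 Deterministic regimes are much cheaper

An identified regime is *deterministic* if $q(a\mid o)=I\{g(o)=a\}$ for some map $g$. We use the spread lemma, introduced by Alweiss et al. (2021) for the sunflower problem and sharpened by Frankston et al. (2021) and Rao (2020).

**Lemma 16** (Spread lemma)**.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$ and $\kappa=C_0\log K$. Let $X$ be a random subset of a finite set, with $|X|\le K$ and $P(Z\subseteq X)\le\kappa^{-|Z|}$ for every non-empty $Z$. Then a uniformly random subset of the ground set contains a member of the support of $X$ with probability greater than $1/2$.*

Applying this to the random subset and to its complement shows that the support of such an $X$ contains two disjoint sets.

**Theorem 17.** *On every graph with $K\ge2$ treatments, every deterministic identified regime has price at most $(C_0\log K)^K$.*

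*Proof:* For $S\subseteq\mathbf A$, an *$S$-cell* is the set of all $o$ with given values of $g_S(o)$ and of the coordinates in $\mathbf O_S$.

First we show that, if $S\ne\mathbf A$ and $o,o'$ lie in one $S$-cell, then $g_u(o)=g_u(o')$ for some $u\notin S$. Suppose instead that $a=g(o)$ and $a'=g(o')$ differ at every $u\notin S$. Define a table $H$ by $H_V(b)=o'_V$ if $b$ agrees with $a'$ on $\mathbf A_V$, and $H_V(b)=o_V$ otherwise. Then $H(a')=o'$. Also $H(a)=o$, since $o$ and $o'$ agree on $\mathbf O_S$. Thus $\sum_bq(b\mid H(b))\ge2$, contrary to Lemma 9.

Fix $r\ge0$ and give $o$ the mass $\mu(o)=r(g(o),o)$. Consider a protocol that has made the assignments, and seen the values, defining an $S$-cell. We claim that it can be continued so as to agree with $g$ on a fraction at least $\kappa^{-(K-|S|)}$ of the mass of that cell. We use induction on $K-|S|$. The claim is trivial if $S=\mathbf A$ or the cell has no mass.

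Otherwise draw $o$ from the cell in proportion to $\mu$, and put

$$X=\{(u,g_u(o)):u\notin S\}.$$

No two sets in the support of $X$ are disjoint. By Lemma 16 there is a non-empty $Z$ with $P(Z\subseteq X)>\kappa^{-|Z|}$. Make the assignments listed in $Z$, and let $S'$ be the enlarged set of assigned treatments. The newly visible variables divide the event $\{Z\subseteq X\}$ into $S'$-cells. The induction hypothesis, applied in each of them, proves the claim.

Summing over the $\emptyset$-cells gives a protocol $s$ with $\langle s,r\rangle\ge\kappa^{-K}\langle q,r\rangle$. Now apply Proposition 7. □

Among sequential regimes, randomization never increases the best expected utility. Among identified regimes it can, since there are extreme processes that are not deterministic (Baumeler and Wolf, 2016). Theorems 13 and 17 show that the gain can be of order $K^{(1-o(1))K}$.

**Corollary 18.** *For $K\ge2$ unrelated treatment–response pairs there are finite state spaces, an event $F$ and an identified regime $q$ such that, under the uniform law, $P_q(F)>0$ and*

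$$P_q(F)\ \ge\ \frac{(K-1)!}{2\,(C_0\log K)^K}\,P_g(F)$$

*for every deterministic identified regime $g$.*

*Proof:* Take $\varepsilon=(K-1)!/2$ in Theorem 13, and use Theorem 17 with Proposition 7(iii). □

### What remains open

We have not located the worst price for $K$ treatments within the interval $[(K-1)!,\,K!]$. Nor do we know whether the logarithm in Theorem 17 can be replaced by a constant.

The regimes of Section 5 use very large state spaces. Some growth is unavoidable, since the price never exceeds $|\mathfrak A|$. We have not determined the smallest state spaces that allow a factorial price.

## A Proofs of supporting results

Given two entries of a unit and an alternative value for each, the *mixed difference* of a function $\phi$ is

$$\phi(\omega)-\phi(\omega')-\phi(\omega'')+\phi(\omega''').$$

Here $\omega'$, $\omega''$ and $\omega'''$ have the first, the second and both entries changed. The signed measure $\delta$ that computes this difference annihilates every function that ignores one of the two entries.

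### A.1 Proof of Theorem 3

If (1) holds, the stated formula is immediate, and $\tau$ is identified. For the converse it suffices to assume identification in the smaller model, the NPSEM-IE. Fix $a$ and $o$, and put

$$\phi(\omega)=\tau(a\mid\omega)\,I\{O_\omega(a)=o\}.$$

Take two entries of the same function $f_V$. Perturb the uniform law of $f_V$ by a small multiple of $\delta$, and give the other functions any independent laws of full support. Each entry of $f_V$ remains uniform. The computation of any $O(b)$ consults just one entry of $f_V$, selected by the other functions. Hence the laws of the $O(b)$ are positive and unchanged.

By identification, the mixed difference of $\phi$ has mean zero over the other functions. Letting their laws tend to point masses shows that it vanishes everywhere.

Now suppose $O_\omega(a)=o$. Let $V$ be observed, and let $f_V(p)$ be the entry consulted under $a$. Changing this entry makes $\phi$ zero, whatever the other entries of $f_V$ may be. Since mixed differences vanish, changing any other entry of $f_V$ leaves $\phi(\omega)$ unchanged. It also leaves $O_\omega(a)$ unchanged.

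We may therefore replace each observed $f_V$ by the constant $o_V$ without changing $\tau(a\mid\omega)$. All units with these constant functions have the same observed potential outcomes. By Definition 1 they share one value of $\tau(a\mid\cdot)$, which we call $q(a\mid o)$. □

### A.2 Proof of Proposition 4

Let $L$ be the vector of non-treatment variables other than $Y$. The probability that $Y(A^+)=y$ is the mean of

$$\phi(\omega)=\sum_{p=(a,l)}I\{f_Y(p)=y\}\,\psi_p(\omega),\qquad \psi_p(\omega)=\tau(a\mid\omega)\,I\{L(a)=l\}.$$

No $\psi_p$ depends on $f_Y$.

Take entries $f_Y(p)$ and $f_V(p')$ with $V\ne Y$ and $p'\ne p_{\mathrm{pa}(V)}$. No joint state $v$ selects both. Perturbing the uniform law by a small multiple of $\delta$ therefore preserves the law of $(f_V(v_{\mathrm{pa}(V)}))_V$ for every $v$. The perturbed law is in the FFRCISTG model and gives the same laws of the $O(a)$.

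So the mixed difference of $\phi$ vanishes, which says that $\psi_p$ does not depend on $f_V(p')$. If $O_\omega(a)=o$, take $p=(a,o_L)$. We may then replace every function by its constant value in $o$ without changing $\tau(a\mid\omega)$. This gives (1). □

### A.3 Proof of Lemma 9

For a table $F$ put $I_F(a,o)=I\{F(a)=o\}$. Let $\mathcal L$ be the complex span of the functions $I_{O_\omega}$. By (2), the functional $\langle q-1/|\mathfrak A|,\,\cdot\,\rangle$ vanishes on $\mathcal L$. It therefore suffices to show that $I_F\in\mathcal L$ for every table $F$.

Identify each state space with a cyclic group, and expand each factor $I\{F_V(a)=o_V\}$ in characters. This writes $I_F$ as a linear combination of functions

$$\prod_{V\in B}\beta_V(o_V)\prod_{u\in\bigcup_{V\in B}\mathbf A_V}\alpha_u(a_u), \tag{10}$$

where $B\subseteq\mathbf O$, the $\beta_V$ are non-trivial characters, and the $\alpha_u$ are arbitrary characters. We show that each such function lies in $\mathcal L$.

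Let $v$ be a state of all the variables, with observed part $o$. Let $p_V$ be the parent configuration of $V$ that takes treatments from $a$ and other parents from $v$. Then $I_{O_\omega}$ is obtained by summing

$$\prod_VI\{v_V=f_V(p_V)\}$$

over the hidden coordinates.

As $f_V$ varies, mixtures of the $V$th factor give all stochastic kernels. Its span thus contains every function $k_V(v_V,p_V)$ whose sum over $v_V$ does not depend on $p_V$. By multilinearity, any product of such functions, summed over the hidden coordinates, lies in $\mathcal L$.

Let $R$ consist of $B$ together with the non-treatment vertices that have a directed path to $B$ with no treatment as an intermediate vertex. For $V\notin R$ take $k_V=1$. For $V\in R$, start with a non-trivial character $\gamma_V(v_V)$, equal to $\beta_V$ if $V\in B$. Then make two adjustments.

- Each $V\in R\setminus B$ is a non-treatment parent of some member of $R$. Multiply the factor of one such child by $\overline{\gamma_V(v_V)}$.
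- Each treatment $u$ appearing in (10) is a parent of some member of $R$. Multiply the factor of one such child by $\alpha_u(a_u)$.

Every $k_V$ with $V\in R$ still sums to zero over $v_V$, and the product of all the factors is (10). Summing over the hidden coordinates multiplies it by a positive constant. Hence (10) lies in $\mathcal L$. □
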